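# Earth mover's distance under rigid motions: an almost linear time approximation scheme for images and volumes

Claude

*Autonomous unpublished manuscript*

## Abstract

To register two histograms under the earth mover's distance (EMD) is to find the rigid motion of one that brings it closest to the other. Known approximation schemes solve a new transportation problem for every candidate motion. We show that in low dimensions the entire search takes almost linear time. For any fixed ε, δ > 0, a randomized algorithm finds a motion within a factor 1+ε of the optimum in time $O(n^{1+\delta})$ for $n$ weighted points in the plane, and in time $O(N^{1+\delta})$ for three dimensional histograms on a cubic grid of $N$ bins. We assume equal total masses and integer coordinates and counts of polynomial size, and we count real arithmetic operations.

The main step holds in every fixed dimension. The EMD can be estimated at $M$ arbitrary motions, up to a factor 1±ε and an inverse polynomial additive error, in total time $O((n+M)^{1+\delta})$. We also show that, under the randomized Gap Exponential Time Hypothesis, the exponent of any approximation scheme for registration must grow linearly with the dimension.

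**Keywords:** Earth mover's distance, rigid registration, wavelets, approximation schemes.

## 1 Introduction

**Registration:** The earth mover's distance [22] between two distributions is the least work, measured as mass times Euclidean distance, that turns one into the other. Images, shapes and molecular densities usually come in unknown poses, so the quantity of interest is

$$\mathrm{OPT}=\min_g\ \mathrm{EMD}(g\mu,\nu), \tag{1}$$

where $g$ ranges over rigid motions. The objective can have many local minima, and a search with a guarantee has to examine many motions. A volume with $N$ voxels has about $N$ rotations that differ at voxel resolution. Even a linear time EMD routine would need time $N^2$ to try them one by one.

**Wavelet EMD:** Sheorey and Jacobs [24] approximate the EMD in linear time by a weighted $\ell_1$ norm of wavelet coefficients, and propose registration as an application. Their formula is now used to align cryo-EM volumes [26]. Two difficulties remain. The formula is recomputed for each motion. Also, for the Euclidean ground distance, the distortion of any $\ell_1$ formula grows with the size of the grid [19].

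**Results:** We remove both difficulties. Let $\mu,\nu$ be probability measures on at most $n$ points of $\{1,\dots,L\}^d$, with weights that are multiples of $1/U$, where $U\ge n,L$. For fixed $d\geq 2$ and $\varepsilon,\delta>0$, our randomized algorithm solves (1) within a factor $1+\varepsilon$ in

$$O\Big(\big(n+\min\{n^{d-1},\,L^{d(d-1)/2}\}\big)\,U^{\delta}\Big) \tag{2}$$

real arithmetic operations (Theorem 2). When $U$ is of polynomial size, this is almost linear in the number of points for $d=2$, and in the number $L^3$ of bins for $d=3$. We know of no earlier subquadratic approximation scheme in either case. Under randomized Gap-ETH, the exponent must grow linearly with $d$ (Theorem 3). The hidden constants are large, and we make no claim of practical speed.

**Method:** The central result, Theorem 1, does for the EMD what fast cross-correlation does for the Euclidean distance: it evaluates a whole list of motions at once. Up to a negligible error, each motion is written as a short product $r_0r_1\cdots r_{k-1}$ of motions from a small table. Then

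$$r_0\cdots r_{k-1}\mu-\nu=(r_0\mu-\nu)+r_0(r_1\mu-\mu)+r_0r_1(r_2\mu-\mu)+\cdots. \tag{3}$$

We compute a wavelet pyramid only for the differences in the table. Moved and superposed as in (3), these pyramids give a crude transport plan for every motion in the list. The crude plan shows *where* the work is done, and so tells us where to sample. A sampling algorithm then estimates the true EMD while reading very little of the data.

## 2 Related Work

Cohen and Guibas [6] introduced the EMD under transformations. In the plane, Klein and Veltkamp [15] gave a 4-approximation for rigid motions using $O(n^2)$ EMD computations, and Cabello *et al.* [5] gave an approximation scheme. Ding and Xu [8] gave a scheme in $\mathbb R^d$ with running time about $n^{2d+4}$. A single EMD can be approximated in near-linear time [14], [10], but these registration methods pay that price for each candidate.

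Singer and Yang [26] note that the lack of a convolution structure makes exhaustive search expensive, and use Bayesian optimization instead. Mickelin *et al.* [18] obtain fast alignment by passing to a sliced Wasserstein distance. Bringmann *et al.* [4] prove lower bounds for translations when $\varepsilon$ is part of the input. Our lower bound is for rigid motions and a fixed $\varepsilon$.

We borrow several tools. The pyramid is a piecewise linear relative of the constructions of Indyk and Thaper [12] and of [24]. The factorization (3) adapts Sims' sifting procedure for permutation groups [25]. Sampling in a hierarchy of constant depth gives a constant factor estimate of the EMD, as shown by Indyk [11] and Andoni *et al.* [1]. To reach $1+\varepsilon$ we use portals [3], [2], Peaceman–Rachford splitting with its ergodic analysis [16], [7], the local simulation of iterative algorithms [21], and the localization theorem for electrical flows of Schild, Rao and Srivastava [23]. Laplacian solves were used to reduce the iteration count of EMD solvers in [13].

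## 3 Theory

We first construct the crude plan (section 3.2) and state what sampling can extract from it (section 3.3). In section 3.4 we share the crude plans among many motions.

### 3.1 The EMD norm

A *balanced* measure is a finitely supported signed measure of total mass zero. Its Kantorovich–Rubinstein norm is

$$\|p\|=\sup\Big\{\int f\,dp:\ \mathrm{Lip}(f)\le1\Big\},$$

and $\mathrm{EMD}(\mu,\nu)=\|\mu-\nu\|$ by duality. A *motion* is an isometry of $\mathbb R^d$. All results also hold if reflections are excluded. We write $\sigma(\mathbb R^d)$ as $|\sigma|$ for a positive measure $\sigma$, and $CQ$ for the dilate of a ball or cube $Q$ about its centre.

We use a randomized real RAM that can take integer parts of numbers of polynomial size and find roots of polynomials of constant degree. Constants $C$ may depend on $d,\varepsilon,\delta$ and may change from line to line. We assume that $\varepsilon\le1/4$ and that the additive precision $\eta$ is smaller than a suitable constant. Put

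$$m=\log_2(1/\eta),\qquad k=\lceil 20d^2/\delta\rceil,\qquad \tau=m^{-k-1},$$

and let $b$ be the least power of two with $b^k\ge\eta^{-2}$. Thus $k$ is a constant, $\eta^3\le b^{-k}\le\eta^2$, $m=O(\log b)$, and $b^{7d^2}=O(\eta^{-\delta})$.

### 3.2 A transport plan from the wavelet pyramid

We say that a positive measure $\sigma$ *carries* a balanced measure $p$ if

$$\Big|\int f\,dp\Big|\le \mathrm{Lip}(f)\,\sigma(\operatorname{supp}f)\quad\text{for every Lipschitz }f. \tag{4}$$

This relation is preserved by sums and by motions.

**Lemma 1.** *Let $p$ be the difference of two probability measures, each with at most $n$ atoms, in a ball of constant radius about the origin. In time $nm^{O(1)}$ we can deterministically construct a measure $\sigma_p$ that carries $p$ and satisfies*

$$\|p\|\le|\sigma_p|\le Cm(\|p\|+\eta). \tag{5}$$

*Afterwards, for any ball $B$ of radius at least $\eta^3$, we can find a number between $\sigma_p(B)$ and $\sigma_p(CB)$ in time $m^{O(1)}$.*

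*Proof.* Let $J=\lceil3m\rceil$. For $0\le j\le J$, let $\phi_{j,x}$ be the tensor product hat functions of the grid $2^{-j}\mathbb Z^d$. Put $p_j=\sum_x(\int\phi_{j,x}\,dp)\,\delta_x$ and $p_{J+1}=p$.

By the refinement relation for hat functions, $p_j$ is obtained from $p_{j+1}$ by sending the fraction $\phi_{j,y}(x)$ of the signed mass at $x$ to $y$. Call these the segments of level $j+1$. The segments of level 0 send $p_0$ to the origin, where it cancels. This writes $p=\sum_\lambda c_\lambda(\delta_{x_\lambda}-\delta_{y_\lambda})$ with $O(nm)$ terms. Let $\sigma_p$ be the sum of $|c_\lambda|$ times length measure on $[x_\lambda,y_\lambda]$. Integrating along the segments proves (4), and hence the first inequality in (5).

Segments of level $j$ have length $O(2^{-j})$. For any signs, $2^{-j}\sum_x\pm\phi_{j,x}$ is $C$-Lipschitz, so $2^{-j}\sum_x|p_j(x)|\le C\|p\|$ for $j\le J$. Level $J+1$ contributes $O(2^{-J})$. This proves (5).

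For each $j\le J$ and each dyadic cube of side $2^{-j}$, store the total mass of the segments of level greater than $j$ that start in the cube, if it is nonzero. Given $B$, take the least $j\geq0$ with $2^{-j}$ at most its radius. Add the $O(1)$ stored totals within distance $C2^{-j}$ of $B$. Then add the exact contributions of the segments of level at most $j$, of which $O(1)$ per level meet $B$. □

### 3.3 EMD by sampling

Fix a piecewise polynomial function $\theta\ge0$ of class $C^K$, where $K=6dk$, that is supported in $[-1,1]^d$ and whose integer translates sum to 1.

**Lemma 2.** *Let $p=p^+-p^-$ be a balanced measure on $[-1,1]^d$, carried by a finite measure $\sigma$. Suppose that $\sigma\ge\eta(p^++p^-)$, and that $\sigma$ is at least $\eta$ times Lebesgue measure on $[-2,2]^d$. Suppose also that we can make the following queries, for some constant $C_0$.*

1. *Given a cube $Q$ of side at least $\eta^3$, obtain a number between $\sigma(Q)$ and $\sigma(C_0Q)$.*
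2. *Given $\Theta(x)=\prod_{i=1}^l\theta(b^ix-c_i)$, with $1\le l\le k$ and $c_i\in\mathbb Z^d$, obtain $\int\Theta\,dp$ within $\eta^{10d}$.*

*Then with $O(b^{5d})$ operations and queries we can compute a number $E$ such that, with probability at least $1-\eta^3$,*

$$\big|E-\|p\|\big|\le\varepsilon\big(\|p\|+\tau|\sigma|\big). \tag{6}$$

The proof is in Appendix A. Because of the factor $\tau$, the crude plan may be too expensive by a factor of order $m^k$ without harming the estimate.

### 3.4 EMD for many motions at once

**Theorem 1.** *Fix $d$ and $\varepsilon,\delta>0$. Let $\mu,\nu$ be probability measures, each with at most $n$ atoms, in the unit ball of $\mathbb R^d$. Given $M$ motions and $0<\eta\le1/(n+M)$, a randomized algorithm computes in time $O((n+M)\eta^{-\delta})$ a number $E(g)$ for each of them. With probability at least $1-\eta$, all these numbers satisfy*

$$\big|E(g)-\mathrm{EMD}(g\mu,\nu)\big|\le\varepsilon\,\mathrm{EMD}(g\mu,\nu)+\eta.$$

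*Proof.* The EMD is within 2 of $|g(0)|$, which settles the motions with $|g(0)|\ge2+2/\varepsilon$. After rescaling by a constant, we may therefore assume that $\mu$, $\nu$ and all $g\mu$ lie in the ball of radius $1/2$. We give motions the left invariant distance $\max_{|x|\le1}|gx-g'x|$. The algorithm works in rounds, each on the motions that have no answer yet.

*Factoring the motions.* Put $\nu_0=\nu$ and $\nu_j=\mu$ for $j\ge1$. Each motion $g$ starts with the residual $h_0=g$. For $j=0,\dots,k-1$, do the following.

- Group the residuals $h_j$ into boxes of diameter at most $b^{-j-1}$.
- From each nonempty box, draw $2k$ residuals $h$ uniformly and independently, and construct $\sigma_{h\mu-\nu_j}$ for each.
- Let $r_j$ be the drawn residual for which this measure has the least mass, and call that measure $\sigma_j$. For each member of the box, set $h_{j+1}=r_j^{-1}h_j$.

The residuals at level $j$ are within $Cb^{-j}$ of the identity, so there are $O(b^{d(d+1)})$ nonempty boxes.

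For a given $g$, the product $g'=r_0\cdots r_{k-1}$ is within $b^{-k}\le\eta^2$ of $g$. It is therefore enough to estimate $\|p\|$, where $p=g'\mu-\nu$. By (3), $p$ is carried by

$$\sigma=\sum_{j<k}r_0\cdots r_{j-1}\sigma_j+\eta\big(g'\mu+\nu+\text{Lebesgue measure on }[-2,2]^d\big).$$

*Answering the queries.* Motions map balls to balls. So Lemma 1 answers the first query of Lemma 2 in time $m^{O(1)}$, together with stored masses of $\mu$ and $\nu$ on dyadic cubes.

For the second query, store the moments of degree less than $K$ of $\mu$ and $\nu$ on every nonempty cell of the grids of side $b^{-l}$, $l\le k+1$. If $\Theta$ has $l$ factors, then $\Theta\circ g'$ has $K$th derivatives $O(b^{lK})$, and its support meets $O(b^d)$ cells of side $b^{-l-1}$. Taylor expansion on these cells gives $\int\Theta\circ g'\,d\mu$ with error $O(b^{-K})=O(\eta^{12d})$. The same applies to $\int\Theta\,d\nu$.

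We can thus apply Lemma 2 to each motion. We accept its estimate $E$ if $\tau|\sigma|\le E+\eta$. By (6), an accepted estimate satisfies $|E-\|p\||\le3\varepsilon\|p\|+\eta/3$.

*Half the motions are accepted.* Call $g$ *lucky* if $|\sigma_j|\le|\sigma_{h_j\mu-\nu_j}|$ for all $j<k$. By symmetry, a uniformly random member of a box is strictly cheaper than all $2k$ draws with probability at most $1/(2k+1)$. So, in expectation, at least half the motions are lucky.

For a lucky motion put $e_j=\|h_j\mu-\nu_j\|$. By (5), $|\sigma_j|\le Cm(e_j+\eta)$, and

$$e_{j+1}=\|h_j\mu-r_j\mu\|\le e_j+|\sigma_j|.$$

Hence $|\sigma|\le Cm^k(\|p\|+\eta)$, and so $\tau|\sigma|\le(\|p\|+\eta)/4$. Then (6) gives $E+\eta\ge(\|p\|+\eta)/2$, and the estimate is accepted.

After $O(m)$ rounds, every motion has an answer except with probability $\eta^2$. The $O(Mm)$ applications of Lemma 2 all succeed except with probability $O(m\eta^2)$. The total time is $(nb^{d(d+1)}+Mb^{6d})m^{O(1)}=O((n+M)b^{7d^2})$. Adjusting $\varepsilon$ and $\eta$ by constant factors finishes the proof. □

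## 4 EMD under rigid motions

In this section $d\ge2$, and $\mu,\nu$ are probability measures, each with at most $n$ atoms in $\{1,\dots,L\}^d$. Their weights are multiples of $1/U$, where $U\ge\max\{n,L,2\}$. Put

$$P=\min\{n^{d-1},\,L^{d(d-1)/2}\}.$$

Unless we say otherwise, lengths are divided by $\sqrt d\,L$, so that both measures lie in the unit ball.

### 4.1 How many good motions are there?

At any accuracy there are only $O(P)$ essentially different good motions. The proof pins down a motion by the centroid and $d-1$ further points, in the spirit of [15], [8].

**Lemma 3.** *Let $t>0$, and let $\mathcal S$ be a finite set of motions with $\|g\mu-\nu\|\le t$. Then $\mathcal S$ has a subset of size at least $|\mathcal S|/(CP)$ in which any two motions satisfy $\int|gx-g'x|\,d\mu\le Ct$.*

*Proof.* Put the origin at the centroid of $\mu$. Testing against linear functions shows that every $g(0)$ is within $t$ of the centroid of $\nu$. Let $Y$ be a discrete set containing $\operatorname{supp}\nu$, and put $D_g(x)=\operatorname{dist}(gx,Y)$. Then $\int D_g\,d\mu\le t$.

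Draw points $x_1,x_2,\dots$ as follows. Let $V_i$ be the span of $x_1,\dots,x_i$, and let $\rho_i=\int\operatorname{dist}(x,V_{i-1})\,d\mu$. Draw $x_i$ with density $\operatorname{dist}(x,V_{i-1})/\rho_i$ relative to $\mu$. Stop after $d-1$ draws, or earlier if $\rho_i=0$. Let $\ell_i=\operatorname{dist}(x_i,V_{i-1})$, and let $e_i$ be the Gram–Schmidt basis. The function

$$\psi_i(x)=1+D_g(x)/t+\sum_{j<i}|\langle x,e_j\rangle|/\rho_j$$

has $\mu$-integral at most $d$. Hence $\psi_i(x_i)\rho_i/\ell_i$ has conditional expectation at most $d$. With probability at least $1/2$,

$$\psi_i(x_i)\le2d^2\ell_i/\rho_i\quad\text{for every }i. \tag{7}$$

Fix draws for which (7) holds for at least half of $\mathcal S$. Label each of these motions by its orientation and by the points of $Y$ nearest to the $gx_i$.

Let $g,g'$ have the same label, and let $X$ be the difference of their linear parts. By (7),

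$$|Xx_i|\le D_g(x_i)+D_{g'}(x_i)+2t\le Ct\ell_i/\rho_i.$$

Since $\ell_iXe_i=Xx_i-\sum_{j<i}\langle x_i,e_j\rangle Xe_j$, induction and (7) give $|Xe_i|\le Ct/\rho_i$. If the draws stopped early, these $e_i$ span the support of $\mu$. Otherwise the image of the last basis vector $e_d$ is the cross product of the other images, up to a sign common to $g$ and $g'$. So $|Xe_d|\le Ct/\rho_{d-1}$, while $\int|\langle x,e_d\rangle|\,d\mu\le\rho_{d-1}$. In both cases $\int|Xx|\,d\mu\le Ct$.

It remains to count labels. With $Y=\operatorname{supp}\nu$ there are at most $2n^{d-1}$. If $t\le1/L$, we may instead let $Y$ be the whole lattice. Knowing the linear part of $g$ within $1/L$ then leaves $O(1)$ labels, so there are $O(L^{d(d-1)/2})$ in all. If $t>1/L$, we obtain this second bound directly, by grouping the linear parts according to a $t$-net of the orthogonal group. □

### 4.2 The search

**Theorem 2.** *Fix $d\ge2$ and $\varepsilon,\delta>0$. For $\mu,\nu$ as above, a randomized algorithm runs in time $O((n+P)U^\delta)$ and, with probability at least $1-1/U$, returns a motion $g$ with*

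$$\mathrm{EMD}(g\mu,\nu)\le(1+\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Let $\eta$ be a sufficiently small constant times $U^{-d-2}$. An optimal motion $g^*$ has $|g^*(0)|\le4$, and we consider only motions with this property. On the vector space of affine maps, of dimension $D=d(d+1)$, define the norm

$$\mathcal N(X)=\int|Xx|\,d\mu+\eta\max_{|x|\le1}|Xx|.$$

The objective (1) is 1-Lipschitz for $\mathcal N$.

We first find coordinates in which $\mathcal N\le|\cdot|_\infty\le C\mathcal N$. Start with the standard basis, normalized for $\mathcal N$. Evaluate $\mathcal N$ on a $1/(4D)$-net of the $\ell_1$ unit sphere of the current coordinates. If a net point $X$ has $\mathcal N(X)<1/(2D)$, let $X/\mathcal N(X)$ replace the basis vector belonging to its largest coordinate in absolute value. This at least doubles the absolute determinant, so it happens $O(m)$ times. At the end $|\cdot|_1/(4D)\le\mathcal N\le|\cdot|_1$, and we rescale.

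For $t=1,\frac12,\frac14,\dots$ we keep a list of dyadic cubes of side $t$ in these coordinates, starting with the $O(1)$ cubes that cover our motions. At each stage:

1. Choose a motion in each cube, discarding the cubes that contain none. This is a semialgebraic problem of constant size.
2. Estimate the EMD at all chosen motions by Theorem 1. Let $E_{\min}$ be the least estimate.
3. If $E_{\min}\ge t/\varepsilon$ or $t\le\eta$, stop with the motion that attains $E_{\min}$. Otherwise keep the cubes with estimate at most $3t/\varepsilon$ and subdivide them.

The cube containing $g^*$ has estimate at most $(1+\varepsilon)(\mathrm{OPT}+t)+\eta$. If we do not stop, then $\mathrm{OPT}\le(E_{\min}+\eta)/(1-\varepsilon)\le5t/(3\varepsilon)$, so this cube is kept. When we stop, $t\le\max\{\varepsilon E_{\min},\eta\}$. The chosen motion therefore has cost at most $(1+O(\varepsilon))\mathrm{OPT}+O(\eta)$, with absolute implied constants.

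The motions chosen in the kept cubes have cost $O(t)$. By Lemma 3, a fraction $1/(CP)$ of them lie in a set of $\mathcal N$-diameter $O(t)$, and such a set meets $O(1)$ cubes. Thus every list has length $O(P)$. There are $O(m)$ stages, so Theorem 1 with a smaller $\delta$ gives the stated time and probability.

Finally we remove the additive error. Return to lattice units, and suppose that a motion $g$ has cost at most $cU^{-d-1}$, with $c=c(d)$ small. There is an optimal plan whose entries are multiples of $1/U$, so it moves no mass farther than $cU^{-d}$. It is therefore a weight preserving bijection between the supports, obtained by rounding each $gx$ to the lattice. Rounding changes squared distances and determinants of difference vectors by less than 1. These are integers before and after, so they do not change. Hence the bijection extends to a motion of cost zero, with the same orientation as $g$.

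It follows that either $\mathrm{OPT}>cU^{-d-1}$, in which case the additive error is at most $\varepsilon\,\mathrm{OPT}$, or $\mathrm{OPT}=0$, in which case rounding our motion gives an exact solution. The algorithm tries this rounding and uses the result if it is exact. Dividing $\varepsilon$ by an absolute constant completes the proof. □

### 4.3 Why not every dimension?

The exponent in Theorem 2 grows with $d$, and this appears to be unavoidable. The randomized Gap Exponential Time Hypothesis [9], [17], with the linear size reductions of [20], gives the following statement:

> There are $\beta,c>0$ such that no randomized algorithm estimates the maximum cut of a graph with $M$ edges within $\beta M$ in time $O(2^{cM})$.

**Theorem 3.** *Assume this statement for the machine model in use. There are $\varepsilon_0,c_0>0$ such that, for every sufficiently large even $d$, no randomized algorithm estimates $\mathrm{OPT}$ within a factor $1+\varepsilon_0$ in time $O(U^{c_0d})$.*

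Here the measures are given as lists of atoms. The proof is in Appendix B. Since $n\le U$, Theorems 1 and 2 give such an estimate in time $O(U^d)$.

## 5 Conclusion and future work

For planar point sets and for volumes on a cubic grid, with equal masses and polynomially bounded integer data, rigid registration under the EMD has an approximation scheme that runs in almost linear time. The distortion of the wavelet pyramid does not enter the answer, because the pyramid only guides the sampling.

For sparse point sets in three dimensions our bound is $n^{2+\delta}$, and we do not know whether it can be made almost linear. The factorization relies on the triangle inequality, so it does not cover Rubner's partial EMD. Bringing the constants down to a practical size also remains open.

## Appendix A  Proof of Lemma 2

We cut the problem into pieces joined by a flow. We then bound a nearly optimal flow before looking at the pieces. This bound lets an iterative method converge in $O(\sqrt{\log b})$ steps, which is few enough to be simulated locally.

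In A.1–A.3, $a$ is a large constant power of two. Constants $C$ do not depend on $a$, while $C_a$ and asymptotic notation may.

### A.1 Cutting into pieces

Let $q$ be a balanced measure on $[-ab,ab]^d$. For each *centre* $c\in a\mathbb Z^d$ in this cube, let $\theta_c(x)=\theta((x-c)/a)$, and let $P_c$ be the set of integer points of $c+[-a,a]^d$. Put

$$q_c=\theta_cq-\Big(\int\theta_c\,dq\Big)\delta_c,\qquad \bar q=\sum_c\Big(\int\theta_c\,dq\Big)\delta_c.$$

Then $q=\bar q+\sum_cq_c$. We call $\bar q$ the *coarse part* of $q$.

**Lemma 4.** *(i) $\|\bar q\|+\sum_c\|q_c\|\le C\|q\|$.*

*(ii) There are balanced measures $z_c$ on $P_c$ with $\|z_c\|\le(a+1)\|q_c\|$ and*

$$\Big\|\bar q-\sum_cz_c\Big\|+\sum_c\|q_c+z_c\|\le(1+C/a)\|q\|. \tag{8}$$

*Proof.* (i) If each $f_c$ is 1-Lipschitz and vanishes at $c$, then $\sum_c\theta_cf_c$ is $C$-Lipschitz. Its integral against $q$ is $\sum_c\int f_c\,dq_c$. This bounds $\sum_c\|q_c\|$, and the triangle inequality bounds $\|\bar q\|$.

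(ii) An optimal plan gives a vector measure $V$ on the cube, of total variation $\|q\|$, with $\int f\,dq=\int\nabla f\cdot dV$ for $f\in C^1$. Put $\xi_c=\nabla\theta_c\cdot V$. Then

$$\int f\theta_c\,dq=\int\theta_c\nabla f\cdot dV+\int f\,d\xi_c. \tag{9}$$

The measures $\xi_c$ sum to zero, and their total variations sum to at most $C\|q\|/a$. Let $\xi_c'$ be the image of $\xi_c$ under a fixed rounding to the nearest integer point, and put $z_c=(\int\theta_c\,dq)\delta_c-\xi_c'$. By (9), $z_c$ is balanced and $\sum_c\|q_c+z_c\|\le(1+C/a)\|q\|$. Also $\sum_cz_c=\bar q$.

If $\|q_c+z_c\|\le a\|q_c\|$, then $z_c$ has the required size. Otherwise replace it by zero. Its contribution to (8) is then at most $\|z_c\|+\|q_c\|\le(1+2/a)\|q_c+z_c\|$. □

### A.2 Bounding a flow in advance

Define a multigraph on the integer points of $[-2ab,2ab]^d$. For $1\le2^j\le2ab$, its edges of *level* $j$ join all pairs of vertices in $2^j\mathbb Z^d$ at distance at most $4a\sqrt d\,2^j$. Orient the edges arbitrarily. A *flow* is a real vector $y$ indexed by edges, and

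$$\partial y=\sum_{e=(x,x')}y_e\,\frac{\delta_{x'}-\delta_x}{|x'-x|}.$$

Thus $|y_e|$ is the work done on $e$, and $\|\partial y\|\le|y|_1$.

Distinct vertices $x,x'$ are joined by a *standard path*. If $|x-x'|<a$, it is one edge of level 0. Otherwise let $j$ be largest with $a2^j\le|x-x'|$. Write $x_i$ for $x$ rounded down to $2^i\mathbb Z^d$, and take the path $x_0,\dots,x_j,x'_j,\dots,x'_0$. Its length is at most $(1+4\sqrt d/a)|x-x'|$. It has at most two edges of each level $i$. Each has an endpoint within $\sqrt d\,2^i$ of $x$ or $x'$, and occurs only if $2^i\le|x-x'|$.

**Lemma 5.** *Given weights $\omega_f\ge0$ on the edges of level 0, we can compute weights $W_e\geq0$ on all edges, with $\sum W_e\le C_a\log b\sum\omega_f$, that have the following property. For every flow $y^0$ on level 0 with $|y^0_f|\le\omega_f$, there is a flow $y$ with*

$$\partial y=\partial y^0,\qquad |y_e|\le W_e,\qquad |y|_1\le(1+C/a)\|\partial y^0\|.$$

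*Proof.* For $e$ of level $j$, let $W_e$ be $C_a$ times the sum of $\omega_f$ over the edges $f$ within distance $(1+\sqrt d)2^j$ of $e$. Each $f$ is counted $C_a$ times per level, which gives the bound on $\sum W_e$.

Colour the segments of an optimal plan for $\partial y^0$ blue, and the edges of $-y^0$ red. Together they form a circulation, which we decompose into directed cycles with positive masses. We replace the blue sides of each cycle by a flow with the same boundary. By linearity it suffices to treat a cycle of unit mass.

Call an arc of consecutive sides *pale* if its red length is at most $1/a$ times its blue length. Let $\Omega$ be the union of all pale arcs. It contains every blue side. A minimal cover of $\Omega$ by pale arcs covers each side at most twice. So the red length of $\Omega$ is at most $2/a$ times its blue length.

If $\Omega$ is the whole cycle, replace the blue sides by the reversed red sides. Otherwise, for each maximal arc $I$ of $\Omega$, replace its blue sides by the standard path between its ends together with its reversed red sides. The boundary is unchanged, and the work is at most $1+C/a$ times the blue length.

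We now bound the work on each edge. Suppose that the path for $I$ uses an edge of level $i$ near an end $x$ of $I$. Both $I$ and its complement have length at least $2^i$. Let $A$ be the shortest arc of length at least $2^i$ that starts at $x$ and runs away from $I$. Its first side is not in $\Omega$, so $A$ is not pale, and its red length is at least $2^i/(a+1)$. Every side of $A$ comes within $2^i$ of $x$. Charge the work on the edge, which is at most $C_a2^i$, to the red sides of $A$ in proportion to their lengths.

For a fixed level $i$ and a fixed direction around the cycle, distinct starting points $x$ are at least $2^i$ apart along the cycle. So their arcs $A$ share no sides. Each red side is therefore charged at most $C_a$ times its length per level. Summing over the cycles, and adding the reversed red sides, gives $|y_e|\le W_e$. □

### A.3 Reading few pieces

We use the following result.

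**Localization theorem** (Schild, Rao and Srivastava [23]). *Consider a connected graph on $N$ vertices with arbitrary positive conductances. Let $B$ be its signed edge–vertex incidence matrix and $\Gamma$ the diagonal matrix of conductances. Let $\Pi$ be the orthogonal projection onto the range of $\Gamma^{1/2}B$. Then the matrix $\overline\Pi=(|\Pi_{ef}|)$ has spectral norm $O(\log^2N)$.*

Parallel edges are harmless. Splitting an edge into parallel edges replaces $\overline\Pi$ by $Z\overline\Pi Z^T$ for an isometry $Z$.

Put $\kappa=2a(a+1)\sqrt d$.

**Lemma 6.** *Suppose that we know $\bar q$ and positive numbers $w_c\ge\|q_c\|$, and put $D=\|\bar q\|+\sum_cw_c$. Suppose that an oracle returns $\|q_c+z\|$ within $w_c/a$ for any balanced $z$ on $P_c$ with $\|z\|\le\kappa w_c$. Then we can estimate $\|q\|$ within $CD/a$, with probability at least $2/3$, using $b^{o(1)}$ oracle calls and $b^{3d+o(1)}$ other operations. All calls come from a list of $O(b^d)$ calls determined by the $w_c$.*

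*Proof.* Rescale masses so that $D=1$. In particular $\|q\|\le1$.

*Step 1: a convex program.* For each $c$, add to the graph a new star of edges from $c$ to the other points of $P_c$. For a flow $y_c$ on this star, put $\phi_c(y_c)=\|q_c+\partial y_c\|$. This function is convex and 1-Lipschitz for $\ell_1$.

Choose a $(w_c/a)$-net $\{v_i\}$, of size $C_a$, in the ball $|y_c|_1\le\kappa w_c$. Let $E_i$ be the oracle's answer for $z=\partial v_i$, plus $w_c/a$. Define

$$\tilde\phi_c(y_c)=\min_{\lambda}\Big(\sum_i\lambda_iE_i+\Big|y_c-\sum_i\lambda_iv_i\Big|_1\Big),$$

where $\lambda$ ranges over probability vectors. This function is also convex and 1-Lipschitz. It is at least $\phi_c$ everywhere, and at most $\phi_c+4w_c/a$ on the ball. The calls for $c$ are made only if $\tilde\phi_c$ is needed. Our program is

$$\text{minimize}\quad F=|y|_1+\sum_c\tilde\phi_c(y_c)\quad\text{subject to}\quad\partial y+\sum_c\partial y_c=\bar q. \tag{10}$$

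By the triangle inequality, $F\ge\|q\|$ at every feasible point.

*Step 2: weights.* Route an optimal plan for $\bar q$ along unit edges. This gives a flow $\bar y$ with $\partial\bar y=\bar q$ and $|\bar y|_1\le\sqrt d$. For $f$ of level 0, let $\omega_f$ be $|\bar y_f|$, plus $\kappa w_c$ for every $c$ whose star has an edge parallel to $f$. Give the original edges the weights of Lemma 5, and the edges of star $c$ the weight $\kappa w_c$. Spread one more unit of weight evenly over all edges. Then

$$1\le\Lambda^2:=\sum_eW_e\le C_a\log b.$$

Write the measures of Lemma 4(ii) as $z_c=\partial y_c$. Distinct integer points are at least 1 apart, so $|y_c|_1\le2a\sqrt d\,\|z_c\|\le\kappa w_c$. Apply Lemma 5 to $y^0=\bar y-\sum_cy_c$, with the star flows copied to level 0. By (8), we obtain a feasible point of (10) that is bounded by $W$ on every edge, has total work at most $C_a$, and has value at most $\|q\|+\alpha$. Here $\alpha=C/a\le1$.

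Change variables to $x_e=y_e/\sqrt{W_e}$ on all edges, and write $|\cdot|$ for the Euclidean norm. The point just found becomes a vector $x^*$ with $|x^*|^2\le\sum_e|y_e|\le\rho^2$, for a known constant $\rho=C_a\ge1$. By Cauchy–Schwarz, $F$ is $\Lambda$-Lipschitz. The constraint becomes $\Pi x=x^0$, where $\Pi$ is the projection in the localization theorem for the conductances $W_e/\mathrm{length}(e)^2$. We compute $\Pi$ and $x^0$ without the oracle.

*Step 3: the iteration.* Put $\gamma=\rho/\Lambda$ and $T=\lceil\rho\Lambda/\alpha\rceil=O(\sqrt{\log b})$. Let $J(\zeta)$ minimize $\gamma F(x)+\frac12|x-\zeta|^2$, and put $R=2J-I$. Both maps are 1-Lipschitz. Both act separately on each *block*, by which we mean an original edge or a star. Starting at $\zeta_0=0$, define

$$x_t=J(\zeta_t),\qquad\zeta_{t+1}=2x^0+(I-2\Pi)R(\zeta_t). \tag{11}$$

We have $\zeta_t=x_t+\gamma u_t$ and $R(\zeta_t)=x_t-\gamma u_t$, where $u_t$ is a subgradient of $F$ at $x_t$. The map $x\mapsto2x^0+(I-2\Pi)x$ is an isometry that fixes $x^*$. Hence

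$$|\zeta_t-x^*|^2-|\zeta_{t+1}-x^*|^2=4\gamma\langle u_t,x_t-x^*\rangle\ge4\gamma\big(F(x_t)-F(x^*)\big).$$

Let $\bar F_t$ be the average of $F(x_0),\dots,F(x_{t-1})$. Summing gives

$$|\zeta_t-x^*|^2\le\rho^2+4\gamma t\big(\|q\|+\alpha-\bar F_t\big). \tag{12}$$

Next, (11) gives $\Pi\zeta_{t+1}-\Pi\zeta_t=2(x^0-\Pi x_t)$. So the average of $x_0,\dots,x_{t-1}$ is within $|\zeta_t|/(2t)$ of a feasible point. By convexity,

$$\bar F_t\ge\|q\|-\Lambda|\zeta_t|/(2t). \tag{13}$$

For $t\le T$, (12) and (13) imply $|\zeta_t-x^*|^2\le9\rho^2+2\rho|\zeta_t|$. Therefore $|\zeta_t|\le6\rho$ and $|R(\zeta_t)|\le8\rho$. Using (12) and (13) once more,

$$\big|\bar F_T-\|q\|\big|\le3\alpha. \tag{14}$$

*Step 4: local simulation.* Let $\lambda=O(\log^2b)$ bound the norm of $\overline\Pi$. The vector $\pi=(I-\overline\Pi/2\lambda)^{-1}\mathbf 1$ is positive and satisfies $\overline\Pi\pi\le2\lambda\pi$. In row $e$, sample a column $f$ with probability $P_{ef}=|\Pi_{ef}|\pi_f/(\overline\Pi\pi)_e$. Then $\Pi_{ef}x_f/P_{ef}$ is an unbiased estimate of $(\Pi x)_e$. The second moments of these estimates sum to

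$$\sum_f\frac{x_f^2}{\pi_f}\sum_e|\Pi_{ef}|(\overline\Pi\pi)_e\le4\lambda^2|x|^2.$$

Averaging $S$ samples per row gives a random matrix $\Pi_t$, with at most $S$ nonzero entries per row, such that $\mathbb E|(\Pi_t-\Pi)x|^2\le4\lambda^2|x|^2/S$.

Let $\tilde\zeta_t,\tilde x_t$ be defined by (11) with an independent $\Pi_t$ at each step, and put $\Delta_t=(\mathbb E|\tilde\zeta_t-\zeta_t|^2)^{1/2}$. Then

$$\Delta_{t+1}\le\Delta_t+4\lambda S^{-1/2}(8\rho+\Delta_t).$$

So some $S=(\log b)^{O(1)}$ gives $\Delta_t\le\alpha/(10\Lambda)$ for all $t\le T$. With probability at least $9/10$, the average of $F(\tilde x_t)$ over $t<T$ is within $\alpha$ of $\bar F_T$.

We estimate this average by sampling. For a block $\beta$, let $W_\beta$ be its total weight and $F_\beta$ its term in $F$. Then $0\le F_\beta(x)\le CW_\beta+\sqrt{W_\beta}\,|x_\beta|$. Choose $t<T$ uniformly, and choose $\beta$ with probability $W_\beta/\Lambda^2$. Given the matrices $\Pi_t$, the quantity $\Lambda^2F_\beta(\tilde x_t)/W_\beta$ is an unbiased estimate of the average. Its overall second moment is $O(\Lambda^4)$. So $(\log b)^{O(1)}$ samples give error at most $\alpha$ with probability at least $9/10$. By (14), the total error is at most $5\alpha$.

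One block of $\tilde\zeta_{t+1}$ depends on at most $C_aS$ blocks of $\tilde\zeta_t$. Applying $J$ to a block is a quadratic program of constant size and needs at most $C_a$ oracle calls. Evaluating the sampled blocks recursively therefore takes $(\log b)^{O(T)}=b^{o(1)}$ calls. The plan for $\bar q$ and the linear algebra take $b^{3d+o(1)}$ operations. □

### A.4 The recursion

We now prove Lemma 2. Define a tree of depth $k$. The root has centre 0, cube $[-1,1]^d$ and cutoff 1. A node $v$ of depth $l<k$ has one child $u$ for each point $c_u\in Q_v\cap b^{-l-1}\mathbb Z^d$, with

$$Q_u=c_u+b^{-l-1}[-1,1]^d,\qquad\Theta_u(x)=\Theta_v(x)\,\theta\big(b^{l+1}(x-c_u)\big).$$

Put $p_v=\Theta_vp-(\int\Theta_v\,dp)\delta_{c_v}$, so that $p_v=p$ at the root. Let $s_v$ be the answer to the first query for $2Q_v$. Then

$$\sum_{u\text{ child of }v}s_u\le Cs_v,\qquad\|p_u\|\le Cs_u\ \ (u\ne\text{root}),\qquad\|p_u\|\le C\eta s_u\ \ (u\text{ a leaf}). \tag{15}$$

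The first bound holds because the cubes $2C_0Q_u$ lie in $2Q_v$ and have bounded overlap. The second is (4) applied to $\Theta_u\cdot(f-f(c_u))$, which is $C$-Lipschitz when $f$ is 1-Lipschitz. The third follows from $b^{-k}\le\eta^2$ and $\sigma\ge\eta(p^++p^-)$.

A *task* consists of a node $v$ of depth $l$ and a known balanced measure $z$ on $Q_v\cap b^{-l-1}\mathbb Z^d$. It asks for $\|q\|$, where $q=p_v+z$. If $l<k$, then after a translation and dilation we are in the setting of A.1. The pieces of $q$ are exactly the measures $p_u$ of the children, because $\theta(0)=1$ and $\theta$ vanishes at all other integer points.

The second query gives the coarse part $\bar q$ with an error. After correcting the total mass at $c_v$, this error has norm $O(b^d\eta^{10d})\le\eta s_v$, since $s_v\ge\eta^{3d+1}$. The error is supported on the children's centres. We absorb it into $z$, which changes the answer by at most $\eta s_v$, and treat $\bar q$ as exact.

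*Crude estimates.* For any node $v$ other than the root, we first compute a number $w_v$ with

$$\|p_v\|+\tau s_v\le w_v\le C(\|p_v\|+\tau s_v). \tag{16}$$

Let $H$ be the sum of $\|\bar p_u\|$ over all non-leaf descendants $u$ of $v$, including $v$ itself. Lemma 4(i) and (15) give $H\le C\|p_v\|$ and $\|p_v\|\le H+C\eta s_v$.

Walk down from $v$, choosing each child $u$ with probability proportional to $s_u$. A descendant $u$ is reached with probability at least $s_u/(Cs_v)$. Add up the quantities $\|\bar p_u\|$ along the walk, each divided by the probability of reaching $u$. The sum has expectation $H$ and is at most $Cs_v$. Query errors change it by at most $C\eta s_v$. By Hoeffding's inequality, $O(m\tau^{-2})$ walks estimate $H$ within $\tau s_v$, except with probability $\eta^{10d}$. Adding $3\tau s_v$ gives (16). The cost is $b^{3d+o(1)}$.

*Accurate estimates.* We show by induction from the leaves that, for every constant $\varepsilon'>0$, a task can be answered within

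$$\varepsilon'\big(\|p_v+z\|+\tau s_v\big). \tag{17}$$

At a leaf, return $\|z\|$ and use (15).

At any other node, compute $w_u$ for all children. By Lemma 4(i), (15) and (16), the quantity $D$ in Lemma 6 is at most $C(\|q\|+\tau s_v)$, where $C$ does not depend on $a$. Choose $a$ so large that the error $CD/a$ is at most half of (17). For small $\eta$, $a$ divides $b$, so each oracle call is a task $(u,z')$ with $\|z'\|\le\kappa w_u$. Solving it with accuracy $1/(a(1+\kappa))$ in (17) gives error at most $w_u/a$, as Lemma 6 requires. Run Lemma 6 $O(m)$ times, reusing the oracle answers, and return the median.

To bound the failure probability, imagine that every call on the list in Lemma 6 is executed in advance with its own random choices, at every depth. This gives $O(b^{dk})=O(\eta^{-2d})$ tasks and crude estimates. Given correct inputs, each fails with probability at most $\eta^{10d}$. So all succeed with probability at least $1-\eta^3$.

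The algorithm executes only the calls that it needs. There are $b^{o(1)}$ of them per task, and the depth is constant, so there are $b^{o(1)}$ tasks in all. Each costs $b^{4d+o(1)}$ operations and queries. Finally, (17) for the root, with $z=0$ and $\varepsilon'=\varepsilon$, gives (6). □

## Appendix B  Proof of Theorem 3

We encode a cut in the digits of $d/2$ rotation angles. Notation is local to this appendix. The dimension is fixed, and $o(1)$ refers to $M\to\infty$. Write $\langle x\rangle$ for the distance from $x$ to the nearest integer.

*Construction.* Take a graph with $M$ edges and no isolated vertices, and let $u$ be the least number of edges left uncut by a bipartition. Fix an even integer $B\ge8/\beta$, and put $h=\lceil4M/d\rceil$. Give the vertices distinct labels $(i,j)$ with $1\le i\le d/2$ and $h<j\le2h$.

For $\alpha\in(\mathbb R/\mathbb Z)^{d/2}$, the *phase* of the vertex $(i,j)$ is $B^j\alpha_i$. The difference of the phases along an edge $e$ is $\xi_e\cdot\alpha$. Here $\xi_e$ is an integer vector supported on at most two coordinates, and $B^h\le|\xi_e|\le2B^{2h}$.

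Identify $\mathbb R^d$ with $\mathbb C^{d/2}$. For each edge $e$, choose two coordinates containing the support of $\xi_e$. In them place the torus

$$T_e=\{r_e(\exp(2\pi\mathrm i s_1),\exp(2\pi\mathrm i s_2))\},$$

where the radii $r_e\in[1,2]$ are spaced $1/M$ apart. Let $\mu_e$ and $\nu_e$ be the uniform probability measures on $\{\xi_e\cdot s=0\}$ and $\{\xi_e\cdot s=1/2\}$, with equality modulo 1. Put $\kappa_e=2\pi r_e/|\xi_e|$. The distance within $T_e$ from $s$ to $\operatorname{supp}\nu_e$ is $\kappa_e\langle\xi_e\cdot s-1/2\rangle$.

Let $w=B^{-3h}$, and give $\mu_e$ and $\nu_e$ the mass $w/\kappa_e$. These masses sum to $o(1)$. In both $\mu$ and $\nu$, share the remaining mass equally among $d/2$ uniform circles. The $i$th circle has radius $3+i$, is centred at 0, and lies in the $i$th coordinate plane.

*Upper bound.* Given an optimal bipartition, choose the base $B$ digits of $\alpha$ from $\{0,B/2\}$ so that each phase lies in $[0,1/B]$ or $[1/2,1/2+1/B]$, according to the side of its vertex. Rotation by $\alpha$ preserves the circles. Sliding each rotated $\mu_e$ onto $\nu_e$ gives

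$$\mathrm{OPT}\le w\sum_e\langle\xi_e\cdot\alpha-1/2\rangle\le w(u/2+M/B). \tag{18}$$

*Lower bound.* We use $\mathrm{EMD}(g\mu,\nu)\ge\int\operatorname{dist}(gx,\operatorname{supp}\nu)\,d\mu$. Let $\Delta$ be the distance from $g$ to the group $H=O(2)^{d/2}$.

The circles contribute at least $c_d\Delta$, with $c_d>0$ independent of the graph. To see this, enlarge $\operatorname{supp}\nu$ to the union of the circles and the ball of radius 3. The contribution then vanishes only on $H$, and it grows linearly for large translations. Near $H$ it controls the component of $gx$ orthogonal to the $i$th plane, for $x$ on the $i$th circle. It therefore controls the translation and the off-diagonal blocks of $g$, and hence $\Delta$. Compactness covers the remaining motions.

Replacing $g$ by the nearest element of $H$ changes the contribution of the tori by only $o(1)\Delta$. So it suffices to bound that contribution for $g\in H$, which acts by $s_i\mapsto\pm s_i+\alpha_i$. The tori are at least $1/M$ apart, and $\kappa_e$ is exponentially small. Hence edge $e$ contributes at least $(1-o(1))w$ times the $\mu_e$-average of $\langle\xi_e\cdot gs-1/2\rangle$.

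This average is $1/4$ if exactly one end of $e$ has its label in a reflected coordinate. Otherwise it is $\langle\xi_e\cdot\alpha-1/2\rangle$. Now add one common uniformly random number to the phases of all vertices in reflected coordinates, and cut the circle of phases into two random half circles. In both cases, $e$ is uncut with probability exactly twice the average. Therefore

$$\mathrm{OPT}\ge(1-o(1))\,wu/2. \tag{19}$$

*Discretization.* Replace the curves by equally spaced points, and round positions and weights, so that each measure moves by $O(w)$ in EMD. This changes $\mathrm{OPT}/w$ by $O(1)$. After translating and scaling to integer coordinates, we have an instance with $n,L\le U\le B^{Ch}$ for an absolute constant $C$ and all large $M$. It can be constructed in time $B^{O(h)}$.

By (18) and (19), an estimate of $\mathrm{OPT}$ within a factor $1+\beta/4$ determines $u$ within $\beta M$. For small enough $c_0$ and large enough $d$, both the construction and a running time of $U^{c_0d}$ are $O(2^{cM})$. This contradicts the hypothesis. □
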